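# WHEN BLOCKING HELPS IN STOCHASTIC BANDIT CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether blocking can *lower* the minimax regret of stochastic bandit convex optimization. Each play forbids its $\varepsilon$-neighborhood for $p-1$ rounds, and the learner competes with the best admissible schedule. For smooth, strongly convex losses, the rate without blocking is $\sqrt T$. Writing $\rho=p^{1/d}\varepsilon$, we prove that the minimax regret is $o(\sqrt T)$ if and only if $d\le3$ and $\varepsilon\ll T^{-1/4}\ll\rho$. For $\varepsilon\le T^{-1/4}$, we establish in every dimension a lower bound of order
$$\varepsilon^2T+\sqrt T\,(1+\rho^4T)^{\frac{d-4}{2d+8}}.$$
We match it up to one logarithm for $d\le3$, for $d\ge12$, and for sufficiently long periods in the remaining dimensions. The smallest attainable rates in dimensions one, two and three are $T^{1/5}$, $T^{1/3}$ and $T^{3/7}$. The main geometric step shows that, in these dimensions, a single lattice contains an $O(\varepsilon^2)$-optimal cycle for every loss. For $d=3$, this rests on a weighted form of the Kepler conjecture, which we derive from the Hales–Ferguson local inequality.

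## 1 INTRODUCTION

Li et al. (2026) introduced stochastic bandit convex optimization (BCO) with blocking to model measurements that temporarily disturb nearby locations. Any $p$ consecutive actions must be pairwise $\varepsilon$-separated, and regret is measured against the best such configuration. They prove an upper bound of $\widetilde O(\sqrt{pT}[1+(\varepsilon\sqrt{pT})^{d/(d+2)}])$ and show that blocking can push regret polynomially above $\sqrt T$.

Blocking also has an effect in the opposite direction. An ordinary convex bandit learns by leaving the minimizer, and it pays for doing so. Under blocking, the comparator must leave the minimizer too: it spreads over a region of radius about $\rho=p^{1/d}\varepsilon$. Observations inside this region are free. Can they bring the regret below $\sqrt T$?

Without curvature they cannot, since affine losses force $\Omega(\sqrt T)$ regret for every period (Li et al., 2026, Lemma H.3). We therefore consider smooth, strongly convex losses, for which the unblocked rate is still $\sqrt T$ (Shamir, 2013). We let the period grow with the horizon and answer the question in every dimension.

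Our starting point is that a long period turns the search for a minimizer into the search for the boundary of a sublevel set. Free observations locate this boundary, and an error in its position has only a quadratic cost. The resulting regret is $\sqrt T(1+\rho^4T)^{(d-4)/(2d+8)}$, so four is the critical dimension.

The obstacle is that the comparator may tailor its sphere packing to the loss. A general rounding argument bounds this advantage by $O(\varepsilon\rho)$ per round. For constant $\rho$, that would erase the entire gain in dimensions two and three. We show that the advantage is only $O(\varepsilon^2)$ when $d\le3$. Our lower bound uses local exchanges and needs no knowledge of densest packings. As an example, for $d=2$, $p\asymp T^{2/3}$ and constant $\rho$, the previous upper bound is the trivial $T$, while the minimax regret is $\widetilde\Theta(T^{1/3})$.

**Related work.** Blocking bandits with finitely many arms are due to Basu et al. (2019), and $\widetilde O(\sqrt T)$ regret for stochastic BCO is due to Agarwal et al. (2013). From Li et al. (2026) we take the model, the division into anchoring and refinement, and the use of bumps on a radial loss. Chakraborty et al. (2026) study multi-agent bandits with distance-based collisions and compete with the best assignment within a fixed packing. Our comparator ranges over all packings.

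The closest statistical precedent is Gaucher (2020). There, each arm in a given random set can be pulled once, and Lipschitz and margin conditions give regret $\widetilde O(T^{d/(d+2)})$, which is below $\sqrt T$ for $d=1$. The quadratic cost of a threshold error is central to that work. The exponent $d/(d+4)$ corresponds to smoothness two and margin exponent one in classification and contextual bandits (Audibert & Tsybakov, 2007; Hu et al., 2022). In these models the environment supplies the locations. Here the learner and the comparator each choose their own.

For $d=3$ we use the local density inequality of Ferguson & Hales (2006) and Hales (2005); see also Lagarias (2002). Summing that inequality over a region leaves an error proportional to its surface area. We control the first moments of the cells to remove this error for our weighted sums.

## 2 PRELIMINARIES

Let $B(x,r)$ be a closed Euclidean ball and let $\mathcal X=B(0,1)\subset\mathbb R^d$. The learner plays $x_t\in\mathcal X$ and observes $f(x_t)+\eta_t$, with independent standard Gaussian noise. The class $\mathcal F$ consists of the $C^2$ functions $f:\mathcal X\to[0,1]$ with
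$$\tfrac14I\preceq\nabla^2f\preceq\tfrac34I$$
whose minimizer $x^\star$ lies in $B(0,1/4)$. These functions are 1-Lipschitz. Write $f^\star=f(x^\star)$.

A sequence is *admissible* if $\|x_t-x_s\|\ge\varepsilon$ whenever $0<|t-s|<p$. A *$p$-packing* is an $\varepsilon$-separated set of $p$ points in $\mathcal X$. Let $F_f(P)$ be the average of $f$ on $P$, and let $v_\varepsilon(f)$ be its minimum over $p$-packings. Define
$$R_T(\pi,f)=\mathbb E\sum_{t=1}^Tf(x_t)-Tv_\varepsilon(f),\qquad \mathfrak R_T=\inf_\pi\sup_{f\in\mathcal F}R_T(\pi,f),$$
where $\pi$ ranges over admissible policies.

Constants $c,C>0$ depend only on $d$ and may change between occurrences. Throughout, we assume
$$p\ge2,\qquad p\mid T,\qquad \rho:=p^{1/d}\varepsilon\le\rho_0,\tag{1}$$
for a sufficiently small $\rho_0=\rho_0(d)$. The last requirement is the inball condition of Li et al. with a smaller constant. We call the $T/p$ consecutive blocks of $p$ rounds *cycles*. Every cycle is a $p$-packing, so $Tv_\varepsilon(f)$ is exactly the least loss of an admissible sequence. Put
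$$N=\rho^4T,\qquad \Psi=\sqrt T\,(1+N)^{\frac{d-4}{2d+8}}.$$
For $N\ge c$, we have $\Psi\asymp\rho^{-2}N^{d/(d+4)}$.

Our policy plays on a fixed set $\Lambda\subset\mathcal X$ of *sites*. For $d=1,2,3$, these are the points in $\mathcal X$ of the integer, triangular or face-centered cubic lattice, scaled to minimum distance $\varepsilon$. For $d\ge4$, let $\Lambda$ be an $\varepsilon$-separated subset of $\mathcal X$ of maximum cardinality. Every $\varepsilon$-ball in $\mathcal X$ contains a site, so comparing volumes gives
$$|\Lambda\cap B(x,h)|\ge(h/2\varepsilon)^d\quad\text{if }h\ge2\varepsilon\text{ and }B(x,h)\subseteq\mathcal X.\tag{2}$$
Let $v_\Lambda(f)$ be the average loss of the $p$ best sites.

**Proposition 2.1 (One site set serves every loss).** *For every $f\in\mathcal F$,*
$$0\le v_\Lambda(f)-v_\varepsilon(f)\le C\gamma,\qquad \gamma:=\begin{cases}\varepsilon^2,&d\le3,\\ \varepsilon\rho,&d\ge4.\end{cases}$$

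Appendix B gives the proof. For $d\le3$, it assigns each point of a packing a cell at least as large as the lattice cell. The cell can be off-center only in proportion to the volume wasted nearby.

## 3 UPPER BOUND

The policy first shrinks a ball around $x^\star$ to radius of order $\rho$. It then plays the $p$ sites that currently look best and learns their boundary from the inside.

### 3.1 Feasible probes

Given a region $D$ and a bandwidth $h$, the *probes* are a maximal family of disjoint balls of radius $h$ contained in $D$. We record observations at sites in each probe. A function $g\in\mathcal F$ is *consistent* if, in every probe, its average over the recorded actions is within $h^2$ of the average observation.

**Lemma 3.1 (Extrapolation).** *If $f$ and $g$ are consistent and $B(z,5h)\subseteq D$, then $|g(x)-f(x)|\le C(h+\|x-z\|)^2$ for all $x\in\mathcal X$.*

A site is available unless it was played in the last $p-1$ rounds. Hence a *pool* of at least $p$ sites always contains an available one. In an *idle* round, the policy plays any available pool site and discards the observation.

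### 3.2 Learning the occupied region

Fix small constants $\theta$ and $\lambda$, chosen in that order in Appendix C. For $k\ge0$, set
$$r_k=2^{-k-1},\qquad h_k=\theta r_k,\qquad \ell_k=16\log\big(e+T\max\{r_k,\rho\}^4\big),$$
$$m_k=\lceil\ell_kh_k^{-4}\rceil,\qquad n_k=m_k\max\{1,\rho/h_k\}^d.$$
Let $k_0$ be the last index with $r_k\ge10\rho$. Phases $k\le k_0$ are *anchor* phases, and later ones are *refinement* phases. A phase is *short* if $n_k\le\lambda p$ and *long* otherwise.

**Algorithm 1.** For $k=0,1,\dots$, stopping at round $T$:

1. Choose a region and a pool.
   - If $k\le k_0$, let $D_k=B(z_k,r_k)$ and use the pool $\Lambda\cap D_k$. Here $z_0=0$, and for $k\ge1$ the point $z_k$ minimizes $g_{k-1}$ on $D_{k-1}$.
   - If $k>k_0$, use the pool $S_{k-1}$ of the $p$ best sites for $g_{k-1}$ in $D_{k_0}$. Set $\tau_{k-1}=\max_{S_{k-1}}g_{k-1}$ and $D_k=\{x\in D_{k_0}:g_{k-1}(x)\le\tau_{k-1}-\rho h_{k-1}\}$.
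2. If $n_k>T$, idle until round $T$.
3. Place probes of radius $h_k$ in $D_k$. While some probe has fewer than $m_k$ observations, play and record an available site in such a probe. Idle whenever there is none.
4. If this is a long refinement phase, idle until the elapsed time is a multiple of $p$.
5. Choose a consistent $g_k\in\mathcal F$, or any member of $\mathcal F$ if none is consistent.

All actions from anchor phase $k$ onward lie in $B(z_k,2r_k)\subseteq\mathcal X$. By (2), every pool has at least $p$ sites, so the policy is admissible.

**Lemma 3.2 (Phase lengths).** *Suppose $\varepsilon^4T\le1$. Phase $k$ lasts at most $Cn_k$ rounds. The short phases contain no idle rounds and together last fewer than $p$ rounds.*

The second assertion lets the policy learn within its first cycle, so the following bound covers even $p=T$.

**Theorem 3.3 (Upper bound).** *If $\varepsilon^4T\le1$, Algorithm 1 satisfies, for every $f\in\mathcal F$,*
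$$R_T\le C\big[\gamma T+\Psi\log(2+N)\big].$$

Appendix C proves these three statements. We do not bound the computation time.

## 4 STATISTICAL LOWER BOUND

**Theorem 4.1 (Lower bound).** *In every dimension,*
$$\mathfrak R_T\ge\begin{cases}c\,(\varepsilon^2T+\Psi),&\varepsilon^4T\le1,\\ c\sqrt T,&\varepsilon^4T>1.\end{cases}$$

The two terms have different sources. Ripples of height $\varepsilon^2$ can tilt the loss at every point of an optimal packing at once. The best translation of the packing then depends on a sign that the learner cannot detect.

For the second term, we place bumps of radius $h$ and height $\Delta\asymp h^2$ along the boundary of the occupied region. Blocking limits each bump to $O(T(h/\rho)^d)$ observations, so its sign stays hidden when $h^{d+4}=\rho^d/T$. Moving points from raised bumps to lowered ones saves order $\Delta^2/\rho^2$ per round. Appendix D gives the proof.

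## 5 MATCHING MINIMAX BOUNDS

**Corollary 5.1 (When blocking helps).** *Fix $d$ and assume (1).*

1. *Along any sequence of parameters, $\mathfrak R_T/\sqrt T\to0$ if and only if $d\le3$, $\varepsilon^4T\to0$ and $\rho^4T\to\infty$.*
2. *Suppose $\varepsilon^4T\le1$. If $d\le3$, or $d\ge12$, or $p\ge N^{4d/(d+4)}$, then*
$$c\,(\varepsilon^2T+\Psi)\le\mathfrak R_T\le C\big(\varepsilon^2T+\Psi\log(2+N)\big).$$
3. *For $d\le3$, $\inf_{p,\varepsilon}\mathfrak R_T=\widetilde\Theta(T^{d/(d+4)})$.*

*Proof.* By Theorem 4.1, regret $o(\sqrt T)$ forces $\varepsilon^4T\to0$ and $\Psi/\sqrt T\to0$. The latter means $d\le3$ and $N\to\infty$. Theorem 3.3 gives the converse.

The second claim is immediate for $d\le3$. For $d\ge4$, we have $\gamma T=\sqrt{TN}\,p^{-1/d}$, which is at most $\Psi$ if $p^{1/d}\ge N^{4/(d+4)}$. The hypothesis $\varepsilon^4T\le1$ reads $p^{1/d}\ge N^{1/4}$, which implies this condition when $d\ge12$.

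For the third claim, $N\le T$ gives $\Psi\ge cT^{d/(d+4)}$. The upper bound is attained with $\rho=\rho_0$ and any divisor $p\ge T^{2d/(d+4)}$ of $T$. □

**Remark 5.2.** The first claim covers every dimension and radius allowed by (1). We do not determine the exact rate when $\varepsilon^4T>1$, or when $4\le d\le11$ and $p<N^{4d/(d+4)}$.

## A LEVEL SETS AND ROUNDING

Fix $f\in\mathcal F$. Let $S^\star$ be a set of $p$ best sites, let $\tau=\max_{S^\star}f$, and put $L_s=\{f\le\tau+s\}$. For $r=\|x-x^\star\|$, the Hessian bounds give
$$r^2/8\le f(x)-f^\star\le3r^2/8,\qquad \|\nabla f(x)\|\le3r/4.\tag{3}$$
The derivative along the ray from $x^\star$ is at least $r/4$.

**Lemma A.1.** *There is $c_0>0$ such that:*

(a) *$2c_0\rho^2\le\tau-f^\star\le3\rho^2/2$ and $L_0\subseteq B(x^\star,4\rho)$. The loss is $6\rho$-Lipschitz on $B(x^\star,8\rho)$.*

(b) *If $s\ge-c_0\rho^2$ and $x\notin L_s$, then $\operatorname{dist}(x,L_s)\le C(f(x)-\tau-s)/\rho$.*

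(c) *If $\varepsilon\rho\le s\le A\rho^2$ for a constant $A$, any $\varepsilon$-separated set has at most $C_Aps/\rho^2$ points with $|f-\tau|\le s$.*

*Proof.* By (2), $B(x^\star,2\rho)$ contains $p$ sites. By volume, a ball containing a $p$-packing has radius at least $(\rho-\varepsilon)/2\ge c\rho$. Now (3) gives (a). Outside $L_{-c_0\rho^2}$ the radial derivative is at least $c\rho$, which gives (b).

In polar coordinates, the same fact bounds the volume of $\{|f-\tau|\le s\}$ by $C\rho^{d-2}s$ for $s\le c_0\rho^2$. For larger $s\le A\rho^2$, this bound follows from (3), with constant $C_A$. The disjoint open $\varepsilon/2$-balls around the points in (c) lie in the corresponding shell for $s+C_A\varepsilon\rho$. Comparing volumes proves (c). □

**Lemma A.2.** *Let $\Lambda'$ be an $\varepsilon$-separated subset of $\mathcal X$ of maximum cardinality. Every $p$-packing has an injection into $\Lambda'$ that moves each point by less than $\varepsilon$.*

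*Proof.* Suppose a subset $U$ of the packing had fewer than $|U|$ points of $\Lambda'$ at distance less than $\varepsilon$. Replacing those points by $U$ would enlarge $\Lambda'$. Hence Hall's marriage theorem applies. □

## B PROOF OF PROPOSITION 2.1

The lower inequality holds because $S^\star$ is a $p$-packing. Let $P$ be an optimal packing. By (3) and Lemma A.1(a), the average of $\|x-x^\star\|^2$ on $P$ is at most $12\rho^2$. Moving each point by at most $\varepsilon$ therefore costs $O(\varepsilon\rho)$ on average. Lemma A.2 settles $d\ge4$.

### B.1 Reduction to balanced cells

Let $d\le3$. Rescale space so that the separation is 2. The lattice cell then has volume $\omega=2$, $2\sqrt3$ or $\sqrt{32}$, respectively. Extend $P$ to a maximal 2-separated set $V\subset\mathbb R^d$.

**Lemma B.1 (Balanced cells).** *There are signed measures $\mu_v$, $v\in V$, supported in $B(v,C)$ and of total variation at most $C$, whose sum is at most Lebesgue measure, such that*
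$$e_v:=\mu_v(\mathbb R^d)-\omega\ge0,\qquad \Big\|\int(y-v)\,d\mu_v(y)\Big\|\le C\sum_{\|v'-v\|\le C}e_{v'}.\tag{4}$$

We first deduce the proposition. Regard $w=(\tau-f)_+/\varepsilon^2$ as a function of the rescaled variable, extended by zero, and put $\nu=\rho/\varepsilon$. Then $w$ is $2\nu$-Lipschitz, and $\|\nabla^2w\|\le1$ where $w>0$. Moreover,
$$pv_\Lambda=p\tau-\varepsilon^2\sum_\Lambda w,\qquad pv_\varepsilon\ge p\tau-\varepsilon^2\sum_Vw.\tag{5}$$

Call $v$ *deep* if $w(v)\ge A\nu$, for a large constant $A$. There are $O(p)$ deep points. For each, $w$ is positive on $B(v,C)$, so Taylor's formula and (4) give
$$\int w\,d\mu_v\ge\omega w(v)+A\nu e_v-C\nu\sum_{\|v'-v\|\le C}e_{v'}-C.$$
The constants $C$ here do not depend on $A$. Each $v'$ occurs in boundedly many of these sums. For large $A$, the terms $A\nu e_v$ therefore absorb all the sums' contributions from deep $v'$.

By Lemma A.1(c), only $O(p/\nu)$ non-deep points lie within distance $C$ of the support of $w$. At each of them, $\nu e_v$, $w(v)$ and $|\int w\,d\mu_v|$ are $O(\nu)$. Summing over $V$ yields the weighted packing inequality
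$$\omega\sum_Vw\le\int w+Cp.\tag{6}$$

The Voronoi cells of the lattice tile space, have volume $\omega$, and are centrally symmetric. The same Taylor and boundary estimates give $\omega\sum_\Lambda w\ge\int w-Cp$. With (5) and (6), this proves $v_\Lambda-v_\varepsilon\le C\varepsilon^2$.

### B.2 Balanced cells in dimensions one and two

For $d=1$, take Lebesgue measure on $[v-1,v+1]$.

For $d=2$, we use the classical truncated Voronoi cell (Fejes Tóth, 1953). Let $\mu_v$ be Lebesgue measure on the intersection of the Voronoi cell with $B(v,r)$, where $r=2/\sqrt3$. No point is at distance less than $r$ from three points of $V$. The truncated cell is therefore a disk with disjoint caps removed. Let their unit axes be $u_i$ and their half-angles $\phi_i\le\pi/6$.

Put $\zeta=\pi-\sum_i\phi_i\ge0$ and $\kappa=3\sqrt3/(2\pi)<1$. Since $\omega=\kappa\pi r^2$,
$$e_v=r^2\Big[(1-\kappa)\zeta+\sum_i\big(\tfrac12\sin2\phi_i-\kappa\phi_i\big)\Big]\ge c\Big[\zeta+\sum_i\phi_i(\pi/6-\phi_i)\Big].$$
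The inequality holds because the summand is strictly concave and vanishes at $0$ and $\pi/6$.

The first moment is $-\frac23r^3\sum_i\sin^3\phi_i\,u_i$. We have $|\sin^3\phi-\frac14\sin\phi|\le C\phi(\pi/6-\phi)$. Also, $2\sum_i\sin\phi_i\,u_i$ is the integral of the unit vector over arcs whose complement has length $2\zeta$, so its norm is at most $2\zeta$. The moment is thus $O(e_v)$.

### B.3 Balanced cells in dimension three

Let $\delta\approx0.7209$ be the fraction of a regular octahedron of edge 2 covered by unit balls at its vertices. For a tetrahedron $Q$ with vertex $v$, let $\operatorname{sol}(Q,v)$ be the solid angle and $Q_v$ the part of $Q$ whose nearest vertex is $v$. Writing $|\cdot|$ for volume, set
$$\Gamma(Q)=\tfrac13\sum_v\operatorname{sol}(Q,v)-\delta|Q|.$$
Its value at the regular tetrahedron of edge 2 is denoted $\mathrm{pt}$ and satisfies $4\pi/3-2\,\mathrm{pt}=\delta\sqrt{32}$. For the tetrahedra below, $\operatorname{vor}(Q,v)$ is an analytic function of the edge lengths. It equals $\frac43\operatorname{sol}(Q,v)-4\delta|Q_v|$ when $Q$ contains its circumcenter.

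We use the following published facts. The first three are from Ferguson & Hales (2006, §§1–3, especially (3.8)–(3.12) and Lemma 3.13). The fourth is from Hales (2005, §1).

**(H1)** There is a family $\mathcal Q$ of nonoverlapping tetrahedra with vertices in $V$, each with five edges at most $2.51$ and the sixth at most $\sqrt8$. The rest of space is partitioned into cells $C_v\subseteq B(v,C)$. A point there belongs to the cell of its nearest $v\in V$, except possibly when it lies beyond the plane of the face opposite $v$ in some $Q\in\mathcal Q$ with vertex $v$. There are bounded scores $\sigma(Q,v)$ with $\sum_v\sigma(Q,v)=4\Gamma(Q)$. The total score at $v$ is
$$\sigma(v)=\tfrac43\Big(4\pi-\sum_{Q\ni v}\operatorname{sol}(Q,v)\Big)-4\delta|C_v|+\sum_{Q\ni v}\sigma(Q,v).$$

**(H2)** Every tetrahedron with all edges at most $2.51$ belongs to $\mathcal Q$. It has $\sigma(Q,v)=\Gamma(Q)$ if its circumradius is below $1.41$. An almost regular octahedron of edge about 2 that has a diagonal at most $\sqrt8$ is cut along one such diagonal into four members of $\mathcal Q$, called quarters. Each score of such a quarter is a convex combination of its four values $\operatorname{vor}(Q,\cdot)$.

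**(H3)** Project the points within $2.51$ of $v$ to the sphere of directions, and join those within $2.51$ of each other. The score $\sigma(v)$ is a sum over the resulting regions. A triangle spanned by a tetrahedron $Q$ contributes $\sigma(Q,v)$, and a quadrilateral contributes at most zero.

**(H4)** The score is a continuous function on a compact space of local configurations, the decomposition stars. Its maximum is $8\,\mathrm{pt}$. At every maximizer, the neighbors within $2.51$ form the kissing arrangement of the face-centered cubic or hexagonal close packing.

Define $\mu_v$ to be Lebesgue measure on $C_v\cup\bigcup_{Q\ni v}Q_v$, plus an atom at the centroid of each $Q\ni v$ of mass
$$t(Q,v)=\frac{\frac43\operatorname{sol}(Q,v)-4\delta|Q_v|-\sigma(Q,v)}{4\delta}.$$
By (H1), the four atoms in each $Q$ cancel, so the $\mu_v$ sum to Lebesgue measure. Substitution gives $e_v=(8\,\mathrm{pt}-\sigma(v))/(4\delta)\ge0$.

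Put $E=\sum_{\|v'-v\|\le20}e_{v'}$. We show that the first moment is $O(E)$. Since it is bounded, we may assume that $E$ is below a small absolute constant. Below, $o(1)$ refers to $E\to0$.

*Local structure.* By compactness in (H4), each point of $V\cap B(v,20)$ has twelve neighbors within $o(1)$ of one of the two kissing arrangements. Each arrangement has eight triangles and six squares, and the triangles give almost regular tetrahedra.

Let $a_1a_2a_3a_4$ be a square around $v$. Then $a_2,a_4$ are neighbors of $a_1$ at mutual distance $\sqrt8+o(1)$. In either arrangement such a pair is the diagonal of a square, here with third corner $v$. Its fourth corner, $a_2+a_4-v+o(1)$, completes an almost regular octahedron.

The same holds at the nearby points, so near $v$ the set $V$ is the vertex set of a tiling by almost regular tetrahedra and octahedra. Two properties of the regular tiling persist under small perturbations. Every pair at distance at most $\sqrt8$ is an edge or a diagonal of a tile. Every point of a tile has its nearest point of $V$ among that tile's vertices, at distance at most $\sqrt2+o(1)$.

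*Linear stability.* At the regular tetrahedron, the six partial derivatives of $\Gamma$ in the edge lengths are equal by symmetry. They are negative, because dilation preserves solid angles and increases volume. All edge lengths $y_i$ are at least 2, so $\Gamma(Q)\le\mathrm{pt}-c\sum_i(y_i-2)$ for almost regular $Q$. By (H2) and (H3), every edge at a point $v'$ near $v$ thus has length $2+O(e_{v'})$.

Hence all edges of the fourteen tiles at $v$ have length $2+O(E)$. Convex polyhedra with triangular faces are infinitesimally rigid (Dehn, 1916). By the inverse function theorem, each tile is within $O(E)$ of a regular one. The tiles are connected through triangular faces, so their union is within $O(E)$ of a perfect cluster centered at $v$.

*The moment.* The exception in (H1) does not occur near $v$. Indeed, every altitude of a regular tetrahedron or regular quarter is $\sqrt{8/3}$ or $\sqrt2$, and in the latter case its foot is the center of the octahedron. An exceptional point would therefore be within $o(1)$ of the center of a cut octahedron, and so would lie in $\bigcup\mathcal Q$.

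It follows that $C_v\cup\bigcup Q_v$ consists of the nearest-vertex parts of the tetrahedra, quarters and uncut octahedra at $v$. In a perfect cluster these parts make up the Voronoi cell of $v$, however the octahedra are cut. That cell has centroid $v$, because its symmetry group fixes no nonzero vector. The bounding planes of the actual parts are displaced by $O(E)$, so their first moment is $O(E)$.

It remains to bound the atoms. A regular tetrahedron and a regular quarter each contain their circumcenter and have four equal values of $\operatorname{vor}$. For the quarter these values are zero, since each $Q_v$ is a union of fundamental domains of the octahedral group. By (H2) and Lipschitz dependence on the vertices, $t(Q,v)=O(E)$. This proves Lemma B.1. □

## C PROOFS OF THE UPPER BOUND

*Proof of Lemma 3.1.* Let $\varphi=g-f$, so $\|\nabla^2\varphi\|\le1/2$. By consistency and the intermediate value theorem, each probe contains a point with $|\varphi|\le2h^2$. Let $u$ be a unit vector along $\nabla\varphi(z)$. By maximality, each ball $B(z\pm4hu,h)$ meets a probe. Hence there are points $y_\pm$ within $3h$ of $z\pm4hu$ with $|\varphi(y_\pm)|\le2h^2$.

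Since $\langle u,y_+-y_-\rangle\ge2h$, Taylor's formula gives $\|\nabla\varphi(z)\|\le Ch$, and then $|\varphi(z)|\le Ch^2$. Expanding $\varphi(x)$ around $z$ finishes the proof. □

*Proof of Lemma 3.2.* The definitions give $2m_k\le m_{k+1}\le16m_k$ and $2n_k\le n_{k+1}\le Cn_k$. A phase with $n_k>T$ lasts fewer than $n_k$ rounds. Otherwise $m_k\le T$, so $h_k\ge2T^{-1/4}\ge2\varepsilon$. By (2), each probe then contains at least
$$q_k:=2^{-d}pm_k/n_k$$
sites. By volume there are at most $Cn_k/m_k$ probes, and hence at most $Cn_k$ recording rounds.

Consider a short phase, and assume inductively that no idle round has occurred. A probe meets at most $3^d$ probes from each earlier phase. At most $3^d\sum_{j\le k}m_j\le2\cdot3^dm_k$ of its sites have ever been played. For small $\lambda$ this is less than $q_k$, so it has an available site. Thus short phases never idle, and their total length is at most $C\lambda p<p$.

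Split step 3 of a long phase into windows of $p$ rounds, and consider a probe that remains unfinished longest. If a window other than the first contains an idle round, then every site of this probe was recorded in that window or the preceding one. At most $1+2m_k/q_k$ windows therefore contain idle rounds. Including step 4, there are at most $2p+2^{d+1}n_k\le Cn_k$ idle rounds. □

*Proof of Theorem 3.3.* Call a completed phase *bad* if $f$ is not consistent with its data. Suppose first that no phase is bad. Put $\Delta_k=Kh_k^2$. The constant $K$ will come from Lemmas 3.1 and A.1 and does not depend on $\theta$, which is chosen afterwards.

**Anchoring.** We claim that $\|z_k-x^\star\|\le r_k/2$ for $k\le k_0$. This holds at $k=0$. Lemma 3.1 gives $|g_k-f|\le\Delta_k$ on $D_k$. Thus $f(z_{k+1})-f^\star\le2\Delta_k$, and (3) yields
$$\|z_{k+1}-x^\star\|\le4\sqrt K\,\theta r_k\le r_{k+1}/2.$$

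Each round of anchor phase $k$ has $f(x_t)-f^\star\le r_k^2$, and there are at most $C\ell_kr_k^{-4}$ such rounds. The numbers $\chi_k=Tr_k^4$ form a geometric sequence and exceed $c(1+N)$ for every anchor phase that starts. Therefore
$$\sum_{\text{anchor rounds}}(f(x_t)-f^\star)\le C\sqrt T\sum_k\frac{\log(e+\chi_k)}{\sqrt{\chi_k}}\le C\Psi.\tag{7}$$

**Refinement.** Let $W_k=L_0+B(0,h_k)$. We claim that, for $k\ge k_0$,
$$|g_k-f|\le\Delta_k\quad\text{on }W_k.\tag{8}$$
For these indices $h_k\le20\theta\rho$, so both $h_k/\rho$ and $\Delta_k/(\rho h_k)$ are small when $\theta$ is. The claim holds at $k_0$ because $W_{k_0}\subseteq B(x^\star,5\rho)\subseteq D_{k_0}$.

Assume (8) at $k$. On $\partial W_k$, Lemma A.1(b) gives $f\ge\tau+c\rho h_k$, so $g_k>\tau+\Delta_k$ there. On $L_0$ we have $g_k\le\tau+\Delta_k$. By convexity, $\{g_k\le\tau+\Delta_k\}\subseteq W_k$. It follows that $|\tau_k-\tau|\le\Delta_k$ and
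$$\Lambda\cap L_{-3\Delta_k}\subseteq S_k\subseteq L_{2\Delta_k},\qquad L_{-2\rho h_k}\subseteq D_{k+1}\subseteq L_{-3\Delta_k}.\tag{9}$$
By Lemma A.1(a), each $z\in L_{-17\rho h_k}$ has $B(z,5h_{k+1})\subseteq D_{k+1}$. By Lemma A.1(b), each point of $W_{k+1}$ is within $Ch_{k+1}$ of such a $z$, with $C$ independent of $K$ and $\theta$. Lemma 3.1 now proves (8) at $k+1$.

**Cost of cycles.** By (9), $|f-\tau|\le3\Delta_k$ on $S_k\triangle S^\star$. Lemma A.1(c) gives
$$\sum_{S_k}f-pv_\Lambda=\sum_{S_k\triangle S^\star}|f-\tau|\le Cp\,\frac{\Delta_k(\Delta_k+\varepsilon\rho)}{\rho^2}\le Cp\Big(\frac{h_k^4}{\rho^2}+\varepsilon^2\Big).\tag{10}$$

Cycles made only of anchor rounds are covered by (7). A cycle inside a long refinement phase $k$ plays exactly the set $S_{k-1}$.

By Lemma 3.2 and step 4, at most one other cycle exists: the one in which the first long refinement phase $k$ begins. Short refinement phases play only in their probes, whose sites belong to $S_{k-1}$ by (9). This cycle therefore consists of anchor rounds and distinct sites of $S_{k-1}$. Since $f-f^\star\ge0$, its excess over $pv_\Lambda$ is at most its share of (7) plus the cost (10) of $S_{k-1}$.

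A long refinement phase meets at most $Cn_k/p$ cycles. If it starts, then $n_k\le CT$, which gives $1\le(\rho/h_k)^{d+4}\le CN$. The costs (10) thus sum to at most
$$C\varepsilon^2T+C\rho^{-2}\log(2+N)\sum_k(\rho/h_k)^d\le C\varepsilon^2T+C\Psi\log(2+N).$$

**Bad phases.** Put $\bar r_k=\max\{r_k,\rho\}$. A phase that collects data has at most $C(1+N)$ probes. The successive noises recorded in any one probe are independent standard Gaussians. The phase is therefore bad with probability at most
$$C(1+N)e^{-\ell_k/2}\le C(e+T\bar r_k^4)^{-7}.$$
If $k$ is the first bad phase, the earlier anchor rounds still obey (7). Every other action is within $C\bar r_k$ of $x^\star$. The additional expected regret is at most
$$C\sum_kT\bar r_k^2(e+T\bar r_k^4)^{-7}\le C\sqrt T/(1+N)\le C\Psi.$$
Here the anchor terms are dominated by a geometric series, and there are $O(\log(2+N))$ refinement terms. Finally, Proposition 2.1 replaces $v_\Lambda$ by $v_\varepsilon$ at cost $C\gamma T$. □

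## D PROOF OF THE LOWER BOUND

Let $f_0(x)=(1+\|x\|^2)/4$, and let $P^0$ be an optimal packing for it. As in Li et al. (2026, Lemma H.1), $P^0\subseteq B(0,\rho)$, because $p-1$ balls of radius $\varepsilon$ cannot cover that ball. Its centroid is zero, since otherwise a translation would improve it.

### D.1 Hidden translations

Let $0<r\le T^{-1/4}$. Suppose a smooth function $\varphi$ satisfies
$$|\varphi|\le Cr^2,\qquad\|\nabla\varphi\|\le Cr,\qquad\|\nabla^2\varphi\|\le C,\qquad\nabla\varphi=re_1\text{ on }P^0.$$
For a small constant $a$, both functions $f_\pm=f_0\pm a\varphi$ lie in $\mathcal F$. Translating $P^0$ by $\mp are_1$ lowers its average $f_\pm$-loss by at least $a^2r^2/2$. Thus
$$v_\varepsilon(f_+)+v_\varepsilon(f_-)\le2v_\varepsilon(f_0)-a^2r^2.$$
On every admissible sequence, the two regrets are nonnegative and sum to at least $a^2r^2T$. The two interaction laws have Kullback–Leibler divergence at most $Ca^2r^4T\le1/2$. Pinsker's inequality gives $\mathfrak R_T\ge cr^2T$.

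First take $r=\min\{\varepsilon,T^{-1/4}\}$ and $\varphi(x)=\sum_{u\in P^0}r^2\psi((x-u)/r)$, where $\psi$ is supported in $B(0,1/2)$ and $\nabla\psi(0)=e_1$. This proves
$$\mathfrak R_T\ge c\min\{\varepsilon^2T,\sqrt T\}.\tag{11}$$

Next suppose $N\le N_0$, for a constant $N_0$ chosen below. Take $r=T^{-1/4}$ and $\varphi(x)=r^2\psi(x/r)$, where $\psi$ has compact support and equals $x_1$ on $B(0,N_0^{1/4}+1)$. This gives $\mathfrak R_T\ge c\sqrt T\ge c\Psi$.

It remains to prove $\mathfrak R_T\ge c\Psi$ when $N>N_0$ and $\varepsilon^4T\le1$. For a new small constant $a$, put
$$h=\rho N^{-1/(d+4)},\qquad\Delta=ah^2.$$
Then $\Psi\asymp Th^4/\rho^2$. If $\varepsilon\rho>\Delta/20$, (11) suffices. We therefore assume
$$\varepsilon\rho\le\Delta/20.\tag{12}$$
In particular, $\varepsilon\le ah/20$.

### D.2 Locating the boundary

Let $b_1\le b_2\le\cdots$ be the norms of the points of $\Lambda'$ from Lemma A.2, and put $b=b_p$. The volume bounds in Lemma A.1 give $c\rho\le b\le2\rho$. Choose $N_0$ so that $h\le b/4$.

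**Lemma D.1.** *Let $\bar f\in\mathcal F$ satisfy $|\bar f-f_0|\le\Delta$. Let $\bar P$ be optimal for $\bar f$, with largest loss $\bar\tau$ and largest norm $s$. Every point with $\bar f<\bar\tau$ is within $\varepsilon$ of $\bar P$, and $|s-b|\le h/4$.*

*Proof.* A point violating the first claim could replace the worst point of $\bar P$.

Let $s_1\le\dots\le s_p=s$ be the norms in $\bar P$. Lemma A.2 gives $s_i\ge b_i-\varepsilon$. Hence $s\ge b-h/4$ and $s_i^2-b_i^2\ge-4\varepsilon\rho$. Optimality gives $\sum_{i\le p}(s_i^2-b_i^2)\le8p\Delta$.

Suppose $s>b+h/4$. For small $a$, we then have $\bar f<\bar\tau$ on $B(0,b+h/5)$. So the $\varepsilon$-balls around $\bar P$ cover the annulus with radii $b+h/8$ and $b+h/5$. By volume, at least $cph/\rho$ of the $s_i$ exceed $b+h/10$. Each of these has $s_i^2-b_i^2\ge c\rho h$. Thus $cph^2-4p\varepsilon\rho\le8p\Delta$, which contradicts (12) for small $a$. □

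### D.3 Hidden exchanges

Choose an even number $M\ge\max\{2,c(\rho/h)^{d-1}\}$ of points $y_j$ of norm $b$, more than $4h$ apart. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. For $\xi\in[-1,1]^M$, define
$$f_\xi(x)=f_0(x)+\Delta\sum_j\xi_j\psi((x-y_j)/h).$$
These functions lie in $\mathcal F$ for small $a$.

Fix a policy and draw $\xi$ uniformly from $\{-1,1\}^M$. Let $\bar\xi$ be its posterior mean after all $T$ rounds, let $\bar f=f_{\bar\xi}$, and let $\bar P$ be optimal for $\bar f$. Each cycle is a packing determined by the full history, so its posterior average loss is at least $F_{\bar f}(\bar P)$. Consequently,
$$\mathbb E_\xi R_T(\pi,f_\xi)\ge T\,\mathbb E\big[F_{f_\xi}(\bar P)-v_\varepsilon(f_\xi)\big].\tag{13}$$

Each cycle has at most $C(h/\varepsilon)^d$ points in $B(y_j,2h)$. That ball therefore receives at most $CT(h/\rho)^d=Ch^{-4}$ observations in total. Flipping $\xi_j$ gives divergence at most $Ca^2$. By Pinsker's inequality and averaging over the other signs, the laws conditional on $\xi_j=\pm1$ have total variation distance at most $Ca$. This distance equals $\mathbb E|\bar\xi_j|$. For small $a$, Markov's inequality gives $\mathbb P(|\bar\xi_j|>1/2)\le1/16$.

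Split the indices into $M/2$ fixed ordered pairs. Call a pair $(i,j)$ *useful* if
$$\xi_i=1,\qquad\xi_j=-1,\qquad|\bar\xi_i|,|\bar\xi_j|\le1/2.$$
Each pair is useful with probability at least $1/8$.

On $B(y_j,h)$, the function $\bar f=f_0+\bar\xi_j\Delta$ is radial and $2\rho$-Lipschitz. By (12), it changes there by less than $\Delta/8$ over distance $\varepsilon$. Define
$$U_j^-=B(y_j,\tfrac34h)\cap\{\bar\tau-\tfrac\Delta8\le\bar f<\bar\tau\},\qquad U_j^+=B(y_j,\tfrac34h)\cap\{\bar\tau+\tfrac\Delta8\le\bar f\le\bar\tau+\tfrac\Delta4\}.$$
Each set is the intersection of the ball with an annulus of width at least $c\Delta/\rho$. The radii $t$ in these annuli satisfy $|t^2-s^2|\le9\Delta$, so Lemma D.1 gives $|t-b|\le h/2$ for small $a$. Both sets thus have volume at least $ch^{d-1}\Delta/\rho$.

With $q=\lceil ch^{d-1}\Delta/(\rho\varepsilon^d)\rceil$, volume comparison gives two conclusions.

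- The $\varepsilon$-balls around $\bar P$ cover $U_j^-$. Hence $\bar P$ has at least $q$ points in $B(y_j,h)$ with $\bar f\ge\bar\tau-\Delta/4$.
- The set $U_j^+$ contains $q$ points that are $\varepsilon$-separated. None is within $\varepsilon$ of $\bar P$, because $\bar f\le\bar\tau$ on $\bar P$.

For each useful pair $(i,j)$, replace $q$ points of the first kind at $i$ by $q$ points of the second kind at $j$. The result is a $p$-packing. Every removed point has $f_\xi\ge\bar\tau+\Delta/4$, and every inserted point has $f_\xi\le\bar\tau-\Delta/4$. By (13),
$$\mathfrak R_T\ge\frac Tp\cdot\frac M{16}\cdot\frac{q\Delta}2\ge c\,\frac{T\Delta^2}{\rho^2}\ge c\Psi.$$
Together with (11), this proves Theorem 4.1. □
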